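# A SHORT PROOF OF CONVERGENCE FOR TWO VARIANTS OF THE STOCHASTIC RULER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the almost sure convergence theorems of Alrefaei and Andradóttir (1997) for two variants of the stochastic ruler method. As in their work, the feasible set is finite, the neighborhood structure is connected and symmetric, and the ruler is nondegenerate and ranks the solutions correctly. The variant that reports the best sample average needs no further condition. The variant that counts entries into each state converges if some optimal state has the largest probability of being left, or if there are at least three states and candidates are drawn uniformly from all other states. The original statement omits the restriction to at least three states, and we show that it is necessary. All the convergence results follow from one telescoping sum along the search path. The only limit theorem used is the strong law of large numbers for independent, identically distributed (i.i.d.) random variables.

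## 1 INTRODUCTION

In discrete stochastic optimization, one looks for the best member of a discrete set when performance can be observed only with noise. The stochastic ruler method of Yan and Mukai (1992) does this by testing observations against a uniform random variable, with more and more tests per iteration. Alrefaei and Andradóttir (2001) keep the maximum number of tests fixed and estimate the optimal solution from visit counts, in the manner of Andradóttir (1995).

Alrefaei and Andradóttir (1997) introduce two other estimates for the same search. One counts the entries into each state, which are the visits of the embedded chain. The other, due to Andradóttir (1999), selects the best sample average. Their Theorems 1, 2, and 4 assert almost sure convergence of these estimates. The proofs are deferred to a working paper, later published as Alrefaei and Andradóttir (2005). We could not consult that article, so our comparison rests on the outline in the 1997 paper.

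That outline passes through the stationary distributions of two Markov chains, the search and its embedded chain. To turn stationary probabilities into counts, one needs the ergodic theorem for Markov chains. Its usual proof uses the strong Markov property, the finiteness of mean return times, and their relation to the stationary distribution (Norris 1997, Chapter 1). Another standard proof solves the Poisson equation and applies a martingale strong law.

In this paper we need none of these tools, and we never construct the embedded chain. We divide the visit counts at time $k$ by explicit weights and add up the increments of the resulting function along the path that produced it. The sum telescopes. By symmetry it is also, up to a negligible error, a sum of squares. This determines the frequency of every move, and each convergence theorem then takes a few lines.

The ingredients have a history. Reading transitions from lists drawn in advance is a classical device; see Billingsley (1961) and Wilson (1996). The sum of squares is the usual energy of a reversible chain (Doyle and Snell 1984). Bertini, Faggionato, and Gabrielli (2015) study visit counts jointly with transition counts and the conservation law that these satisfy. The closest argument we know is that of Holroyd and Propp (2010, Proposition 13), who obtain the visit frequencies of rotor walks by telescoping. They telescope hitting probabilities and mean hitting times. Using the visit counts themselves removes the need for these auxiliary functions.

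We keep the original hypotheses, apart from two necessary corrections to the printed statements. Theorem 1 of the 1997 paper is false for two states, and we settle that case separately. Its Theorem 4 names the search sequence $\{X_k\}$ where the sequence of estimates $\{X_k^*\}$ is meant.

Section 2 describes the search, and Section 3 proves the counting lemma. Sections 4 and 5 apply the lemma to the two estimates, and Section 6 concludes.

## 2 THE STOCHASTIC RULER SEARCH

Let $\mathcal S$ be a finite set with at least two elements, and let $H(x)$ be an integrable random variable for each $x\in\mathcal S$. The problem is

$$\min_{x\in\mathcal S} f(x),\qquad f(x)=E[H(x)],$$

and $\mathcal S^*$ denotes its set of solutions. The ruler $\Theta$ is uniform on an interval $(a,b)$ and independent of the observations. Write $P(x)=P\{H(x)\le\Theta\}$.

Each state $x$ has a set of neighbors $N(x)\subseteq\mathcal S\setminus\{x\}$. The weight $R'(x,y)$ is positive for $y\in N(x)$ and zero otherwise, and $D(x)=\sum_y R'(x,y)$. The assumptions are those of Alrefaei and Andradóttir (1997).

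**Assumption 1** *Every state can be reached from every other by finitely many steps from a state to one of its neighbors.*

**Assumption 2** *$R'(x,y)=R'(y,x)$ for all $x,y\in\mathcal S$.*

**Assumption 3** *For all $x,y\in\mathcal S$, we have $0<P(x)<1$, and $P(x)\ge P(y)$ implies $f(x)\le f(y)$.*

Fix an integer $M\ge1$. Both variants are modifications of the following algorithm, in which every draw uses fresh, independent randomness.

**Algorithm 1**

**Step 0:** Choose $X_0\in\mathcal S$. Set $X_0^*=X_0$ and $k=0$.

**Step 1:** Draw a candidate $Z_k$ from the distribution $R'(X_k,\cdot)/D(X_k)$.

**Step 2:** Test the candidate up to $M$ times, stopping at the first failure. A test draws $h$ from $H(Z_k)$ and $\theta$ from $\Theta$, and is passed if $h\le\theta$. Set $X_{k+1}=Z_k$ if all $M$ tests are passed, and $X_{k+1}=X_k$ otherwise.

**Step 3:** Increase $k$ by one, and let $V_k(x)$ count the indices $0\le i\le k$ with $X_i=x$. Set $X_k^*=X_k$ if $V_k/D$ is strictly larger at $X_k$ than at $X_{k-1}^*$, and $X_k^*=X_{k-1}^*$ otherwise. Return to Step 1.

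Since $\mathcal S$ is finite, convergence of $\{X_k^*\}$ to $\mathcal S^*$ means that $X_k^*\in\mathcal S^*$ for all large $k$.

A candidate $y$ is accepted with probability $q(y)=P(y)^M$. By Assumption 3,

$$q(x^*)>q(y)>0\qquad\text{for all }x^*\in\mathcal S^*,\ y\notin\mathcal S^*. \tag{1}$$

Put

$$w(x)=D(x)q(x),\qquad c(x,y)=R'(x,y)q(x)q(y).$$

Whatever its past, the search moves from $x$ to $y\ne x$ with probability $R'(x,y)q(y)/D(x)=c(x,y)/w(x)$. The function $c$ is symmetric, and it is positive exactly on pairs of neighbors.

## 3 THE COUNTING LEMMA

We shall twice generate random draws in advance. Suppose that a procedure repeatedly selects one of finitely many distributions, on the basis of its past, and takes a fresh draw from it. We may instead prepare independent i.i.d. lists, one for each distribution, and always read the first unread entry of the selected list. The law of the procedure is unchanged, because the unread entries are independent of the history that determines the selection.

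Let $L_k(x)$ count the indices $0\le i<k$ with $X_i=x$. For $y\ne x$, let $J_k(x,y)$ count those among them with $X_{i+1}=y$, and set $J_k(x,x)=0$. Let $\gamma=1/\sum_x w(x)$.

**Lemma 1** *Under Assumptions 1–3, almost surely, for all $x,y\in\mathcal S$,*

$$\frac{L_k(x)}{k}\to\gamma\,w(x)\qquad\text{and}\qquad\frac{J_k(x,y)}{k}\to\gamma\,c(x,y).$$

**Proof.** Define

$$g_k(x)=\frac{L_k(x)}{k\,w(x)},$$

so that $0\le g_k(x)\le1/w(x)$ and $\sum_x w(x)g_k(x)=1$.

Read the states that follow the successive visits to $x$ from an i.i.d. list. Fix $y\ne x$. By the strong law, almost surely, for every $\varepsilon>0$ there is a finite $K$ such that, for all $n$, the number of $y$'s among the first $n$ entries is within $K+\varepsilon n$ of $n\,c(x,y)/w(x)$. Taking $n=L_k(x)\le k$ gives

$$\frac{J_k(x,y)}{k}=c(x,y)g_k(x)+o(1). \tag{2}$$

This holds trivially for $y=x$. The rest of the proof is deterministic: fix a path on which (2) holds for all pairs.

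Using in turn the symmetry of $c$, equation (2) with the boundedness of $g_k$, and the definition of $J_k$, we obtain

$$
\begin{aligned}
\frac12\sum_{x,y}c(x,y)\,[g_k(x)-g_k(y)]^2
&=\sum_{x,y}c(x,y)\,g_k(x)\,[g_k(x)-g_k(y)]\\
&=\frac1k\sum_{x,y}J_k(x,y)\,[g_k(x)-g_k(y)]+o(1)\\
&=\frac1k\sum_{i=0}^{k-1}[g_k(X_i)-g_k(X_{i+1})]+o(1).
\end{aligned}
\tag{3}
$$

The last sum equals $g_k(X_0)-g_k(X_k)$, which is bounded, so (3) tends to zero. Hence $g_k(x)-g_k(y)\to0$ for neighbors $x$ and $y$, and then for all pairs by Assumption 1. Since $\sum_x w(x)g_k(x)=1$, it follows that $g_k(x)\to\gamma$ for every $x$. This is the first limit, and (2) gives the second. ∎

## 4 THE EMBEDDED CHAIN ESTIMATE

The first variant credits a state once each time it is entered, however long the search stays there.

**Algorithm 2** Run Algorithm 1 with the counts in Step 3 replaced by

$$V_k(y)=\mathbf 1\{X_0=y\}+\sum_x J_k(x,y).$$

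Define

$$u(x)=\sum_z R'(x,z)q(z),$$

so that $u(x)/D(x)$ is the probability of leaving $x$ in one iteration. The next two results are Theorems 1 and 2 of Alrefaei and Andradóttir (1997), with the condition $|\mathcal S|\ge3$ added to the first.

**Theorem 1** *Let Assumption 3 hold and let $|\mathcal S|\ge3$. Suppose that $N(x)=\mathcal S\setminus\{x\}$ and $R'(x,y)=1/(|\mathcal S|-1)$ for all $x\ne y$. Then the estimates $X_k^*$ of Algorithm 2 converge to $\mathcal S^*$ almost surely.*

**Theorem 2** *Let Assumptions 1–3 hold, and suppose that some $x^*\in\mathcal S^*$ satisfies*

$$\frac{u(x^*)}{D(x^*)}\ge\frac{u(x)}{D(x)}\qquad\text{for all }x\in\mathcal S. \tag{4}$$

*Then the estimates $X_k^*$ of Algorithm 2 converge to $\mathcal S^*$ almost surely.*

**Proof of Theorems 1 and 2.** Assumptions 1–3 hold in both cases. The estimate $X_k^*$ always maximizes $V_k/D$. Indeed, this is true for $k=0$, and at time $k$ only the count of $X_k$ can change, and it can only increase. Since $\sum_x c(x,y)=q(y)u(y)$, Lemma 1 gives, almost surely,

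$$\frac{V_k(y)}{k\,D(y)}\to\gamma\,s(y),\qquad\text{where }s(y)=q(y)\,\frac{u(y)}{D(y)}.$$

A state that does not maximize $s$ is therefore the estimate only finitely often. So it suffices to find $x^*$ with $s(x^*)>s(y)$ for every $y\notin\mathcal S^*$.

For Theorem 2, multiply (1) by (4) with $x=y$, noting that $u(y)/D(y)>0$.

For Theorem 1, take any $x^*\in\mathcal S^*$. Here $D\equiv1$ and $(|\mathcal S|-1)\,s(x)=q(x)\sum_{z\ne x}q(z)$, so

$$(|\mathcal S|-1)\,[s(x^*)-s(y)]=[q(x^*)-q(y)]\sum_{z\ne x^*,\,y}q(z).$$

The first factor on the right is positive by (1), and the second because $|\mathcal S|\ge3$. ∎

**Remark 1 (two states).** Suppose that the hypotheses of Theorem 1 hold, except that $|\mathcal S|=2$. The initial state starts with count one, and the entries then alternate, beginning with the other state. The count of the other state never exceeds that of $X_0$, so $X_k^*=X_0$ for all $k$. Thus Algorithm 2 converges to $\mathcal S^*$ exactly when $X_0\in\mathcal S^*$.

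For a counterexample to the unrestricted statement, take $\mathcal S=\{1,2\}$, $H(x)\equiv x$, $(a,b)=(0,3)$, and $X_0=2$. Assumption 3 holds because $P(1)=2/3$ and $P(2)=1/3$, but the estimate stays at the nonoptimal state $2$.

**Remark 2.** For the counts of Algorithm 1, Lemma 1 gives $V_k(y)/(kD(y))\to\gamma\,q(y)$. By (1), the same proof recovers the convergence of that algorithm under Assumptions 1–3 (Alrefaei and Andradóttir 2001).

## 5 THE BEST AVERAGE ESTIMATE

The second variant reuses the observations drawn in the tests.

**Algorithm 3** Generate $\{X_k\}$ as in Algorithm 1. Let $C_k(x)$ be the number, and $A_k(x)$ the sum, of all observations of $H(x)$ drawn in iterations $0,\dots,k$, including those in failed tests. Let $X_k^*$ be any minimizer of $A_k(x)/C_k(x)$ among the states with $C_k(x)>0$.

The following is Theorem 4 of Alrefaei and Andradóttir (1997). Once every state is known to be sampled infinitely often, the argument is the standard one for this estimate; see Andradóttir (1999).

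**Theorem 3** *Let Assumptions 1–3 hold. Then the estimates $X_k^*$ of Algorithm 3 converge to $\mathcal S^*$ almost surely.*

**Proof.** Every move into $y$ requires an observation of $H(y)$, so $C_k(y)\ge\sum_x J_k(x,y)$. Since $\sum_x c(x,y)>0$, Lemma 1 shows that $C_k(y)\to\infty$ almost surely.

This conclusion depends only on the law of the algorithm. It therefore remains true when we read the observations of each $H(y)$ from an i.i.d. list. Then $A_k(y)/C_k(y)$ is the average of the first $C_k(y)$ entries of that list, and it tends to $f(y)$ almost surely by the strong law. As $\mathcal S$ is finite, for all large $k$ every nonoptimal state has a larger average than every optimal state. ∎

Lemma 1 also shows that the search visits every state infinitely often. Thus $\{X_k\}$ itself cannot converge to $\mathcal S^*$ unless $\mathcal S^*=\mathcal S$, which is why the printed statement must be read with $X_k^*$.

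## 6 CONCLUSION

We have derived the three convergence theorems of Alrefaei and Andradóttir (1997), with the two corrections noted above, from the i.i.d. strong law and the computation (3). That computation shows that moves from $x$ to $y$ occur with limiting frequency proportional to $R'(x,y)q(x)q(y)$. The embedded chain estimate is analyzed by summing these frequencies over $x$, and the best average estimate needs only that the sums are positive. We make no claim about the relative speed of the algorithms.
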